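\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\dd}{\,\mathrm{d}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Runge-Kutta schemes for optimal control problems:
a short proof of the additional order conditions under simplifying assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Runge-Kutta scheme with nonzero weights has to satisfy additional order
conditions in order to keep its order when it is paired with its discrete adjoint
in an optimal control problem. According to theorems of Flaig, these conditions
follow from the simplifying assumption $D(1)$ for schemes of order three and four,
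and from $C(2)$ and $D(2)$ for schemes of order five and six. His proof treats the
conditions one at a time, and its details are omitted for order six.
We replace all these computations by one short induction. It shows, for every $q$,
that $C(q)$ and $D(q)$ suffice for a scheme of order $r\le 2q+2$ with nonzero weights.
For positive weights the two assumptions, with $q=\lfloor (r-1)/2\rfloor$, are also
necessary. An example shows that they are not necessary if negative weights are allowed.
\end{abstract}

\section{Introduction}

The contribution of this note is a single short argument, valid for every order,
which derives the additional order conditions of optimal control from the classical
order conditions and the simplifying assumptions $C$ and $D$.
The additional conditions arise when a problem such as
\begin{align}
  \left.
  \begin{aligned}
    &\min\ \frac12\|y(T)-y_D\|^2+\frac\nu2\int_0^T\|u\|^2\dd t,\\
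    &y_t+Ay=u,\qquad y(0)=y_0,
  \end{aligned}
  \right\}
  \label{eq:ocp}
\end{align}
with $\nu>0$ and a self-adjoint operator $A$, is discretized in time so that
discretization and optimization commute. The scheme for the state then determines
the scheme for the adjoint state, and the resulting pair may have a lower order than
either of its members.

Hager \cite{Hager} derived the order conditions for this pair up to order four.
Bonnans and Laurent-Varin \cite{BLV} indexed them by oriented trees and listed them
up to order six. Such trees had been used for symplectic partitioned schemes by
Murua \cite{Murua}; see Sanz-Serna \cite{SanzSerna} for a survey.
Flaig \cite[Theorems 3.2, 3.7 and 3.9]{Flaig} gave the criteria which we prove here.
For the orders three and four he refers to Hager's argument for explicit schemes
\cite[Proposition 6.1]{Hager}. For order five he carries out nineteen separate
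computations. For order six, where 73 additional conditions are listed, he reports a
verification by hand without printing it.

The closest general results come from symplectic integration. There one transfers
the assumptions $B(p)$, $C(\eta)$, $D(\zeta)$ to the adjoint scheme and adapts
Butcher's order theorem \cite{Butcher64} to the pair. This leads to the order
$\min\{p,\,2\eta+2,\,2\zeta+2,\,\eta+\zeta+1\}$, see Sun \cite{Sun95,Sun00}.
Tang, Lang and Luo \cite[Theorem 3.2]{TLL} obtain the order $2\min\{\eta,\zeta\}+1$
in this way for schemes with continuous stages. For $\eta=\zeta=2$ these bounds reach
order five, but not Flaig's theorem on order six. Li \cite{Li} obtains the order
$2q+2$ from $C(q)$ and $B(2q+2)$ for irreducible schemes with distinct nodes which
are themselves symplectic.

Our proof needs no simplifying assumptions for the adjoint scheme, no order theorem
of Butcher's type, and no separate treatment of the order $2q+2$.
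Every order condition says that a sum over a tree equals an integral over the same
tree. The assumptions $C$ and $D$ say that summing out a leaf has the same effect as
integrating it out, provided that the leaf carries a low power of the nodes.
Both ideas go back to Butcher: the reduction of trees by $C$ and $D$ to
\cite{Butcher64}, and the view of exact integration as a scheme with a continuum of
stages to \cite{Butcher72}. What we add is a rule for applying them. We fix no root
and always remove the lighter of two leaves. This is possible until a single edge is
left, and a single edge is a classical order condition.

Section~\ref{sec:discr} recalls the discretization and its order conditions.
Section~\ref{sec:order} contains the proof, as well as a converse for positive weights.
Together with an example in Section~\ref{sec:examples}, the converse answers the
question about necessity which is left open in \cite[Section 3]{Flaig}.

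\section{Time Discretizations}
\label{sec:discr}

\subsection{Runge-Kutta schemes for the state and the adjoint state}

After elimination of the control, the optimality system has the form
\begin{align}
  y_t=f(y,p),\qquad p_t=g(y,p).
  \label{eq:system}
\end{align}
For problem \eqref{eq:ocp} we have $f=-Ay+p/\nu$ and $g=Ap$, with $y(0)=y_0$ and
$p(T)=y_D-y(T)$. Let $y$ be discretized by an $s$-stage Runge-Kutta scheme with real
coefficients $a_{ij}$ and weights $b_i\ne0$, and put
\[
  c_i=\sum_j a_{ij},\qquad d_j=\sum_i b_ia_{ij}.
\]
Discretization and optimization commute if $p$ is discretized with the coefficients
\begin{align}
  \hat b_i=b_i,\qquad \hat a_{ij}=b_j\Bigl(1-\frac{a_{ji}}{b_i}\Bigr),
  \label{eq:adjoint}
\end{align}
see \cite{BLV,Hager}. We say that \emph{the pair has order $r$} if this partitioned
scheme, with step size $\tau$, has the local error $O(\tau^{r+1})$ for all smooth
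finite-dimensional systems \eqref{eq:system}. The \emph{classical order} is the order
of the scheme $(a_{ij},b_i)$ alone. Throughout, order $r$ means order at least $r$.

Among the order conditions of a scheme of classical order $r$
\cite[Section III.1]{HLW} are, for integers $k,l\ge1$,
\begin{align}
  \sum_i b_ic_i^{k-1}=\frac1k\quad(k\le r),\qquad
  \sum_{i,j} b_ic_i^{k-1}a_{ij}c_j^{l-1}=\frac1{l(k+l)}\quad(k+l\le r).
  \label{eq:classical}
\end{align}
The first belongs to a root with $k-1$ leaves. For the second, the root has one more
child, which carries $l-1$ leaves.

\subsection{Order conditions for optimal control problems}

An \emph{oriented tree} $G=(V,E)$ is a finite tree in which every edge has been given
a direction. There is no root. Let $\chi(x,z)=1$ for $z<x$ and $\chi(x,z)=0$ otherwise.
We attach an index $i_v$ and a variable $x_v$ to every vertex $v$ and define
\begin{align}
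  S(G)=\sum_{i\in\{1,\dots,s\}^V}\ \prod_{v\in V}b_{i_v}
        \prod_{(v,w)\in E}\frac{a_{i_vi_w}}{b_{i_w}},
  \qquad
  I(G)=\int_{[0,1]^V}\prod_{(v,w)\in E}\chi(x_v,x_w)\dd x.
  \label{eq:SI}
\end{align}
The known order conditions \cite{BLV,Murua} can then be written as follows.

\begin{theorem}
\label{thm:conditions}
For a scheme with nonzero weights, the pair has order $r$ if and only if
\begin{align}
  S(G)=I(G)\quad\text{for every oriented tree $G$ with at most $r$ vertices.}
  \label{eq:conditions}
\end{align}
\end{theorem}

This theorem only identifies the conditions to be proved, and it involves no
simplifying assumptions. For completeness we derive it in Appendix~\ref{app}.
The trees whose edges all point away from one vertex give the classical conditions.
The other trees give the \emph{additional order conditions}.

\begin{remark}[The tabulated conditions]
\label{rem:tables}
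In the tables of \cite{BLV,Flaig,Hager} the sums over the leaves are abbreviated.
A leaf next to a vertex with index $i$ contributes $c_i$ if its edge points to the
leaf, and $d_i/b_i$ otherwise. For example, the tree
$\bullet\to\bullet\leftarrow\bullet$ gives the additional condition of order three,
\[
  \sum_i\frac{d_i^2}{b_i}=\int_0^1(1-x)^2\dd x=\frac13 .
\]
The tabulated constant for a sum $S(G)$ is necessarily $I(G)$. Indeed, the three
stage Gauss scheme is its own adjoint and has order six, so it satisfies both the
tabulated conditions and \eqref{eq:conditions} with $r=6$.

Four entries in the tables of \cite{Flaig} are misprinted and become sums of the form
$S(G)$ after the following corrections. In the first entry of (A6-15) and the second
of (A6-20), $b_k$ belongs in the denominator. The first entry of (A6-22) lacks a factor
$a_{il}$. In the second entry of (A6-25), $a_{ik}$ should read $a_{im}$.
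\end{remark}

\section{Order of the Runge-Kutta discretizations}
\label{sec:order}

We write the two simplifying assumptions \cite[Section IV.5]{HW} as quadrature rules.

\begin{assumption}[Simplifying assumptions]
For an integer $q\ge0$, the conditions $C(q)$ and $D(q)$ require for $i=1,\dots,s$ and
$1\le k\le q$ that
\begin{align}
  \sum_j a_{ij}c_j^{k-1}&=\frac{c_i^k}{k}=\int_0^{c_i}z^{k-1}\dd z,
  \tag*{$C(q)$}\\
  \frac1{b_i}\sum_j b_jc_j^{k-1}a_{ji}&=\frac{1-c_i^k}{k}=\int_{c_i}^1z^{k-1}\dd z.
  \tag*{$D(q)$}
\end{align}
\end{assumption}

\begin{theorem}
\label{thm:main}
Let a Runge-Kutta scheme with nonzero weights have classical order $r$ and satisfy
$C(q)$ and $D(q)$, where $r\le2q+2$. Then all the conditions \eqref{eq:conditions}
hold, so that the pair has order $r$.
\end{theorem}

\begin{proof}
Give every vertex $v$ an integer \emph{mass} $m_v\ge1$. Define $S(G,m)$ and $I(G,m)$
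by inserting the factor $\prod_v c_{i_v}^{m_v-1}$ into the sum and the factor
$\prod_v x_v^{m_v-1}$ into the integral in \eqref{eq:SI}. We show by induction on the
number of vertices that
\begin{align}
  S(G,m)=I(G,m)\quad\text{whenever}\quad\sum_{v\in V} m_v\le r .
  \label{eq:claim}
\end{align}
The theorem is the case in which all masses are $1$.

For one or two vertices, \eqref{eq:claim} is \eqref{eq:classical}.

A larger tree has two leaves and at least one further vertex. Let $w$ be the lighter
of the two leaves and $k=m_w$. Then $2k+1\le r\le 2q+2$, and hence $k\le q$.
Let $v$ be the neighbor of $w$, and write $i=i_v$, $j=i_w$, $x=x_v$, $z=x_w$.
We sum the factors which contain $j$, and we integrate those which contain $z$.
By $C(q)$ or $D(q)$, according to the direction of the edge, this gives
\begin{align*}
  (v,w)\in E:&&
  \sum_j b_jc_j^{k-1}\frac{a_{ij}}{b_j}&=\frac{c_i^k}{k},&
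  \int_0^1 z^{k-1}\chi(x,z)\dd z&=\frac{x^k}{k},\\
  (w,v)\in E:&&
  \sum_j b_jc_j^{k-1}\frac{a_{ji}}{b_i}&=\frac{1-c_i^k}{k},&
  \int_0^1 z^{k-1}\chi(z,x)\dd z&=\frac{1-x^k}{k}.
\end{align*}
Let $G'$ be $G$ without $w$, let $m'$ be the restriction of $m$ to $G'$, and let $m''$
be $m'$ with the mass of $v$ increased by $k$. For $F=S$ and for $F=I$ alike, we have
shown that
\[
  F(G,m)=\frac1k
  \begin{cases}
    F(G',m'') & \text{if }(v,w)\in E,\\
    F(G',m')-F(G',m'') & \text{if }(w,v)\in E.
  \end{cases}
\]
Both $m'$ and $m''$ have total mass at most $r$, so the induction hypothesis for $G'$
yields \eqref{eq:claim}.
\end{proof}

Flaig's three theorems are the cases $q=1$ and $q=2$.

\begin{corollary}[{\cite[Theorems 3.2, 3.7 and 3.9]{Flaig}}]
A scheme of classical order $r$ with nonzero weights satisfies the additional order
conditions up to order $r$ if $r\in\{3,4\}$ and $D(1)$ holds, or if $r\in\{5,6\}$ and
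$C(2)$ and $D(2)$ hold.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}, noting that $C(1)$ is the definition of $c_i$.
\end{proof}

Nonzero weights are implicit in \cite{Flaig}, because the additional conditions divide
by them. The hypotheses $B(2)$ and $B(4)$ stated there are instances of the first
identity in \eqref{eq:classical} and follow from the classical order.

We also recover the known orders of the pairs built from the standard families,
for any number of stages.

\begin{corollary}
\label{cor:families}
The pair has order $2s$ for the $s$-stage Gauss scheme, order $2s-1$ for the Radau~IA
and Radau~IIA schemes, and, for $s\ge2$, order $2s-2$ for the Lobatto~IIIA, IIIB and
IIIC schemes.
\end{corollary}

\begin{proof}
These schemes have positive weights and the properties listed in
Table~\ref{tab:families}. Take $q=s-1$ for the Gauss and Radau schemes and $q=s-2$ for
the Lobatto schemes.
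\end{proof}

\begin{table}[ht]
\centering
\caption{Simplifying assumptions and classical orders, see \cite[Table IV.5.13]{HW}.}
\label{tab:families}
\begin{tabular}{llll}
\toprule
Scheme & \multicolumn{2}{l}{Simplifying assumptions} & Classical order\\
\midrule
Gauss        & $C(s)$   & $D(s)$   & $2s$\\
Radau IA     & $C(s-1)$ & $D(s)$   & $2s-1$\\
Radau IIA    & $C(s)$   & $D(s-1)$ & $2s-1$\\
Lobatto IIIA & $C(s)$   & $D(s-2)$ & $2s-2$\\
Lobatto IIIB & $C(s-2)$ & $D(s)$   & $2s-2$\\
Lobatto IIIC & $C(s-1)$ & $D(s-1)$ & $2s-2$\\
\bottomrule
\end{tabular}
\end{table}

Next we turn to necessity. It is known that a sum of squares forces $C(q)$ for schemes
of classical order $2q+1$ with positive weights, see \cite[Section IV.13]{HW}.
The additional conditions make the same argument available for $D(q)$.

\begin{theorem}
\label{thm:converse}
Let all weights be positive, let $r\ge1$ and $q=\lfloor(r-1)/2\rfloor$. The pair has
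order $r$ if and only if the scheme has classical order $r$ and satisfies $C(q)$ and
$D(q)$.
\end{theorem}

\begin{proof}
Since $r\le2q+2$, sufficiency follows from Theorem~\ref{thm:main}.
Conversely, assume \eqref{eq:conditions}, which includes the classical conditions.
We have $c_i=\sum_ja_{ij}$ and $x=\int_0^1\chi(x,z)\dd z$. Raising a mass by one
therefore has the same effect on $S$ and $I$ as attaching an edge which points to a new
leaf of mass one. Hence \eqref{eq:claim} holds. For $1\le k\le q$ consider the defects
\[
  \alpha_i=\sum_j a_{ij}c_j^{k-1}-\frac{c_i^k}{k},\qquad
  \beta_i=\frac1{b_i}\sum_j b_jc_j^{k-1}a_{ji}-\frac{1-c_i^k}{k}.
\]
When the squares are expanded, $\sum_ib_i\alpha_i^2$ and $\sum_ib_i\beta_i^2$ become
linear combinations of sums $S(G,m)$, where $G$ is a path with at most three vertices
and the total mass is at most $2k+1\le r$. Replacing every $S(G,m)$ by $I(G,m)$ gives
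\begin{align*}
  \sum_ib_i\alpha_i^2
  &=\int_0^1\Bigl(\int_0^xz^{k-1}\dd z-\frac{x^k}{k}\Bigr)^2\dd x=0,\\
  \sum_ib_i\beta_i^2
  &=\int_0^1\Bigl(\int_x^1z^{k-1}\dd z-\frac{1-x^k}{k}\Bigr)^2\dd x=0 .
\end{align*}
As the weights are positive, all $\alpha_i$ and $\beta_i$ vanish.
\end{proof}

\begin{remark}[Error estimates]
Like the three theorems of \cite{Flaig}, our results concern order conditions.
Passing from these to error estimates for a control problem needs further hypotheses,
such as the smoothness, coercivity and positivity assumptions of \cite{Hager}.
We make no claim about estimates which are uniform in a spatial discretization of
\eqref{eq:ocp}.
\end{remark}

\section{Examples}
\label{sec:examples}

The first example traces the proof of Theorem~\ref{thm:main} for one condition of
order six. The second shows that positivity cannot be dropped from
Theorem~\ref{thm:converse}.

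\begin{example}
Let $r=6$ and $q=2$. The first condition of (A6-21) in \cite{Flaig} belongs to the path
$j\to l\to k\leftarrow i$, where the two ends have mass two and the inner vertices have
mass one. Removing both ends with $D(2)$ leaves one edge, and \eqref{eq:classical} gives
\[
  \sum_{i,j,k,l}\frac{b_ib_ja_{jl}a_{lk}a_{ik}c_ic_j}{b_k}
  =\frac14\sum_{k,l}b_l(1-c_l^2)\,a_{lk}\,(1-c_k^2)
  =\frac14\Bigl(\frac12-\frac14-\frac1{12}+\frac1{18}\Bigr)=\frac1{18}.
\]
\end{example}

\begin{example}
For every $r\ge3$ there is a scheme with nonzero weights and distinct nodes which
violates $D(1)$, although its pair has order $r$.

Start with the $n$-stage Gauss scheme, where $2n\ge r$. Let $K(x,z)$ be the polynomial
of degree less than $n$ in each variable with $K(c_i,c_j)=a_{ij}/b_j$ for $i,j\le n$.
Since $n\ge2$, the conditions $C(1)$ and $D(1)$ and the uniqueness of interpolation give
\[
  \sum_{j\le n}b_jK(x,c_j)=x,\qquad \sum_{i\le n}b_iK(c_i,z)=1-z .
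\]
Add a set $J$ of $rn+1$ stages, with new distinct nodes $c_i$ and with the weights
$b_i=\prod_{j\in J\setminus\{i\}}(c_i-c_j)^{-1}$. These are the coefficients of a
divided difference, so
\begin{align}
  \sum_{i\in J}b_iP(c_i)=0\quad\text{for every polynomial $P$ of degree less than $rn$.}
  \label{eq:divided}
\end{align}
Put $\delta_j=1$ for $j\in J$ and $\delta_j=0$ otherwise, and define
$a_{ij}=b_j\bigl(K(c_i,c_j)+\delta_j\bigr)$ for all stages $i,j$.
This extends the Gauss coefficients, and by \eqref{eq:divided} the row sums are the
nodes $c_i$.

Let $G$ have at most $r$ vertices, and fix all indices in $S(G)$ except $i_v$.
The terms with $i_v\in J$ form a sum \eqref{eq:divided} with
$\deg P\le(r-1)(n-1)$, which vanishes. One after another, all indices can thus be
restricted to the Gauss stages, and Corollary~\ref{cor:families} gives $S(G)=I(G)$.
On the other hand $d_j/b_j=1-c_j+\delta_j$, so $D(1)$ fails at every $j\in J$.
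\end{example}

\section{Conclusions and Outlook}

For a scheme with nonzero weights which satisfies $C(q)$ and $D(q)$, the removal of
light leaves reduces every order condition of optimal control up to order $2q+2$ to the
classical identities \eqref{eq:classical}. This proves Flaig's criteria without going
through a list of conditions, and it supplies the technique for orders beyond six that
is asked for in \cite[Section 5]{Flaig}. For positive weights,
Theorem~\ref{thm:converse} characterizes the schemes whose pair keeps the classical
order. For weights of both signs we know no comparably simple characterization.

\appendix
\section{Proof of Theorem \ref{thm:conditions}}
\label{app}

The passage from bi-colored rooted trees to oriented trees follows the idea of
\cite{BLV}. We start from the standard order conditions for partitioned Runge-Kutta
schemes \cite[Section III.2]{HLW}, which for $\hat b_i=b_i$ read as follows.
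Let $R=(V,E)$ be a tree with root $o$ and with all edges directed away from $o$.
Let $\gamma(R)$ be the product, over $v\in V$, of the number of vertices of the subtree
$R_v$ rooted at $v$. The pair has order $r$ if and only if
\begin{align}
  \sum_{i\in\{1,\dots,s\}^V} b_{i_o}
  \prod_{\substack{(v,w)\in E\\ w\notin W}}a_{i_vi_w}
  \prod_{\substack{(v,w)\in E\\ w\in W}}\hat a_{i_vi_w}
  =\frac1{\gamma(R)}
  \label{eq:bicolored}
\end{align}
for all such $R$ with at most $r$ vertices and all sets $W\subseteq V\setminus\{o\}$.

\begin{proof}[Proof of Theorem \ref{thm:conditions}]
We have $I(R)=1/\gamma(R)$. Indeed, if we integrate from the leaves towards the root, a
subtree $R_w$ with $n$ vertices contributes $x_v^n/\gamma(R_w)$ at the parent $v$ of $w$.

For every edge leading to a vertex of $W$, insert \eqref{eq:adjoint} on the left of
\eqref{eq:bicolored}, and insert $\chi(x_v,x_w)=1-\chi(x_w,x_v)$, which holds almost
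everywhere, into $I(R)$. After multiplying out, \eqref{eq:bicolored} becomes
\begin{align}
  \sum_{U\subseteq W}(-1)^{|U|}\bigl(S(G_U)-I(G_U)\bigr)=0 .
  \label{eq:expanded}
\end{align}
Here the oriented forest $G_U$ is obtained from $R$ by reversing the edges leading to
$U$ and deleting the edges leading to $W\setminus U$. For a forest, $S$ and $I$ are
again defined by \eqref{eq:SI}, and both are products over the components.
Hence \eqref{eq:conditions} implies \eqref{eq:expanded}.

For the converse we use induction on the number of vertices. Given an oriented tree $G$
with at most $r$ vertices, choose any root, and let $R$ be the resulting rooted tree.
Let $W$ consist of the vertices whose edge to their parent is directed towards the root
in $G$. Then $G_W=G$. For $U\ne W$ all components of $G_U$ are smaller than $G$, so
$S(G_U)=I(G_U)$ by the induction hypothesis. Thus \eqref{eq:expanded} reduces to
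$S(G)=I(G)$.
\end{proof}

\end{document}
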